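# Noise Acts as a Temperature: Limits of Hill-Climbing on Arbitrary Loss Landscapes with Independent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill-climbing is a strong baseline for neural architecture search when evaluations are accurate, and it loses ground when they are noisy. Existing explanations assume a model of the loss landscape. We take an arbitrary loss on an undirected search space of maximum degree $s$ and add independent Gaussian noise of standard deviation $\sigma$, drawn once per architecture.

For best-improvement hill-climbing we prove two limits. *(1)* Basins obey a Gibbs bound: in expectation, they grow with observed depth at exponential rate at most $(2+o(1))\sqrt{2\ln s}/\sigma$. *(2)* Suppose the graph is regular and the true losses have standard Gaussian tails. For fixed $\sigma$ and $s\to\infty$, a run from a random start then ends with true loss at least $-(4+o(1))\sqrt{2\ln s}/\sigma$ with high probability, however large the space is. The constants 2 and 4 are optimal.

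On vertex-transitive graphs, we also determine the least expected number of local minima of a landscape with a given range, up to a constant factor in $\sigma$ and a factor polynomial in the degree and diameter.

## 1 Introduction

Neural architecture search (NAS) minimizes a validation loss over a large set of architectures. The loss can only be measured by training a network, and the result depends on the random seed. White, Nolen and Savani (2021) asked how much of the difficulty of NAS comes from this noise. On denoised benchmarks, they found that plain hill-climbing beats much more elaborate methods. On NASBench-201, averaging three seeds cut the number of local minima from 55 to 21 and enlarged the basin of the optimum from 7% to 47% of the space. They recommended denoising the training pipeline.

These experiments leave open whether denoising is *necessary*. A better designed search space might funnel hill-climbing toward good architectures in spite of the noise. Their theory cannot settle this, because it assumes that the loss of a neighbor depends only on the loss of the current architecture. A funnel need not have this property.

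In this work, we prove limits that no choice of graph or funnel can avoid. Noise fixes an exchange rate between the depth of a basin and the logarithm of its size. The histogram of losses limits how much depth is available, and together these cap the performance of hill-climbing.

**Our contributions.** The following hold for independent Gaussian noise, drawn once per architecture.

- We bound the basins of best-improvement hill-climbing by a Gibbs weight, on every graph and every landscape, with the optimal leading constant (Theorem 4.1).
- For losses with Gaussian tails on $s$-regular graphs, we show that the best possible gain of one run is $(4+o(1))\sqrt{2\ln s}/\sigma$, for fixed $\sigma$ and $s\to\infty$ (Theorem 4.3). For first improvement we prove an upper bound of order $(1+1/\sigma)\sqrt{\ln s}$ (Theorem 4.4).
- On vertex-transitive graphs, we bound the number of local minima that noise forces from both sides, by an entropy sum of the graph (Theorem 4.5).
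- For losses with Gaussian tails on cells with $d$ edges and a fixed number of operations, we find two thresholds (Corollary 4.6). Local minima must proliferate once $\sigma\gg1/d$, and basins must collapse once $\sigma\gg\sqrt{\ln d/d}$. Neither order can be improved.

## 2 Related Work

The closest results concern the Rough Mount Fuji model, an additive landscape with independent noise. Neidhart et al. (2014) study its local optima. Park et al. (2016) analyze greedy walks on it and show how their length depends on the tail of the noise. Friedrich et al. (2022) show that elitist algorithms stall on such a landscape while an estimation-of-distribution algorithm makes progress. The additive examples in Corollary 4.6 belong to this line of work. Our contribution is the bounds that hold for all landscapes.

Other work treats NK landscapes (Nowak and Krug, 2015), local optima in Gaussian models (Ghafari et al., 2026), and search on random energy models (Addario-Berry and Maillard, 2018). Aldous (1983) proved that some landscapes with a single local minimum are hard for every algorithm. Each of these results concerns a particular distribution over landscapes.

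Noisy comparisons have been used to imitate a temperature in annealing (Ball et al., 2003), and basin sizes have been observed to grow exponentially with depth (Ochoa et al., 2008). We know of no earlier inequality of this kind for arbitrary landscapes.

Our proofs borrow three ideas. Comparing a trajectory with its reversal comes from the fluctuation relations of Jarzynski (1997) and Crooks (1999). Lemma A.1 is a version, for independent variables, of Nazarov's inequality (see Chernozhukov et al., 2017). Theorem 4.5 uses chaining and majorizing measures (Dudley, 1967; Talagrand, 2014).

## 3 Preliminaries

The search space is an undirected graph $G$ on a set $A$ of $n$ architectures, with maximum degree at most $s$, where $s\ge2$. The true loss is any function $\ell:A\to\mathbb R$. The algorithm sees observed losses $Y_v$, which are independent and have densities $f_v$. Each is drawn once, as in a tabular benchmark. *Gaussian noise* means $Y_v=\ell(v)+\sigma Z_v$ with $Z_v$ standard normal. Averaging $r$ seeds divides $\sigma$ by $\sqrt r$.

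*Hill-climbing* evaluates all neighbors of the current architecture and moves to the one with the smallest observed loss, provided that this is an improvement. Otherwise it stops at a local minimum of $Y$. The *first-improvement* variant, called `query_until_lower` by White et al., tries neighbors in uniformly random order and accepts the first improvement.

We say that $\ell$ has *Gaussian tails* if
$$\frac1n\sum_{v\in A}e^{\theta\ell(v)}\le2e^{\theta^2/2}\qquad\text{for all }\theta\in\mathbb R.\tag{3.1}$$
This condition concerns only the histogram of $\ell$. Every landscape satisfies it after centering and rescaling, so its role is to fix the unit in which $\sigma$ is measured. It implies that at most a fraction $2e^{-x^2/2}$ of the losses lie above $x\ge 0$, and likewise below $-x$. In particular, $|\ell|\le\sqrt{2\ln 2n}$.

A density $f$ is *$(\beta,\delta)$-spread* if its envelope
$$\tilde f(y)=\sup_{t\ge0}e^{-\beta t}f(y+t)$$
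has integral at most $1+\delta$. Laplace and logistic densities of scale $\sigma$ are $(1/\sigma,0)$-spread.

For the standard normal density $\varphi$ and rate $b$, the envelope equals $\varphi(y)$ for $y\ge-b$ and $\varphi(b)e^{b(y+b)}$ for $y<-b$. Its integral is at most $1+\varphi(b)/b$. Hence, for $0<\epsilon\le1$, Gaussian noise is $(\beta,\epsilon/(6s))$-spread with
$$\beta=\sqrt{2\ln(3s/\epsilon)}\,/\,\sigma.\tag{3.2}$$

**Notation.** We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The output of hill-climbing from $u$ is $\mathtt{LS}^*(u)$. The basin of $v$ is $\mathcal B(v)=\{u:\mathtt{LS}^*(u)=v\}$, which is empty unless $v$ is a local minimum. The distribution function of $Y_v$ is $F_v$, and that of a standard normal is $\Phi$. Random starts are uniform on $A$ and independent of the noise.

## 4 Theoretical characterization

We first bound basins, then the quality of the output, and then the number of local minima. Full proofs are in Appendix A.

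**Theorem 4.1 (Gibbs bound).** *Let $0<\epsilon\le1$, and suppose every $f_w$ is $(\beta,\epsilon/(6s))$-spread. Then for every $v\in A$, almost surely,*
$$\mathbb E\Big[\sum_{u\in\mathcal B(v)}e^{-(2+\epsilon)\beta(Y_u-Y_v)}\;\Big|\;Y_v\Big]\le\frac{64}{\epsilon^3}.$$
*For Gaussian noise this holds for every $\ell$, with $\beta$ as in (3.2).*

Thus the part of a basin within observed loss $\Delta$ of its bottom has expected size at most $64\epsilon^{-3}e^{(2+\epsilon)\beta\Delta}$.

**Proof sketch.** Many runs can end at $v$, so their probabilities need not sum to a constant. Given one such run, assign to each of its vertices the value seen two steps later. In the modified table, a walk from $v$ that always takes the best new neighbor retraces the run backward. Different backward paths of the same length are now mutually exclusive. The change in likelihood telescopes, and each drop in loss is counted twice. ∎

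For the rest of this section the noise is Gaussian. The first consequence holds for every graph and every noise level.

**Corollary 4.2.** *Let $\ell$ have Gaussian tails, and put $\lambda=3\sqrt{2\ln3s}$.*

*(a) The outputs $v_1,\dots,v_R$ of $R$ runs from random starts satisfy*
$$\mathbb E\max_j\big(-\ell(v_j)\big)\le\sqrt{2\ln(128R)}+\lambda(1+2/\sigma).$$

*(b) Every $v\in A$ satisfies*
$$\mathbb E|\mathcal B(v)|\le1+64\exp\big(2\lambda(1+1/\sigma)\sqrt{2\ln2n}\big).$$

The best of $R$ standard normal samples gains about $\sqrt{2\ln R}$. Part (a) says that climbing adds an amount that does not grow with $n$. Our next result gives the exact constant for one run.

**Theorem 4.3.** *Fix $\sigma,\xi>0$, let $b=\sqrt{2\ln s}$, and let $u$ be a random start. As $s\to\infty$, the following hold.*

*(a) If $\xi>4/\sigma$, then $\mathbb P(\ell(\mathtt{LS}^*(u))\le-\xi b)\to0$, uniformly over all $s$-regular graphs and all $\ell$ with Gaussian tails.*

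*(b) If $\xi<4/\sigma$, there are landscapes with Gaussian tails on the hypercube $\{0,1\}^s$ for which this probability tends to $1$.*

*Moreover, the rate $(2+o(1))b/\sigma$ in Theorem 4.1 cannot be replaced by $cb/\sigma$ for any $c<2$.*

**Proof sketch.** The Gibbs bound lets architectures at depth $x$ attract about $e^{2bx/\sigma}$ starts each. They make up a fraction of about $e^{-x^2/2}$ of the space at most, and these exponents balance at $x=4b/\sigma$. The matching landscape is a system of funnels around a covering code. ∎

A ceiling also holds for the variant that White et al. ran on NASBench-101 and 301.

**Theorem 4.4.** *If $\ell$ has Gaussian tails, the output $v$ of first improvement from a random start satisfies*
$$\mathbb E[-\ell(v)]\le\sqrt{2\ln128}+17(1+2/\sigma)\sqrt{2\ln3s}.$$

Now we count local minima. Let $G$ be connected and vertex-transitive, with degree $s$ and diameter $D$. Let $V_i$ be the size of a ball of radius $i$. These sizes are determined by $s$ and the branching fractions of White et al. For $M\ge1$ define
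$$\Gamma(M)=\sum_{i\ge0}\sqrt{\ln_+\frac{n}{MV_i}},\qquad\ln_+=\max(\ln,0).$$
The *range* of $\ell$ is $\max\ell-\min\ell$.

**Theorem 4.5.** *On such a graph, the following hold.*

*(a) If the expected number of local minima of $Y$ is $M$, then $\ell$ has range at least $\sigma\,\Gamma((s+1)^2DM)$.*

*(b) For every $M\ge1$, some $\ell$ of range at most $16\sigma\,\Gamma(M)$ gives at most $8DM$ local minima in expectation.*

**Proof sketch.** An architecture is unlikely to be a local minimum only if some neighbor has a much smaller true loss. These required drops add up along a descent path. Conversely, one can descend through a sequence of coarser and coarser nets. ∎

A cell with $d$ edges and $q$ operations per edge has neighborhood graph $(K_q)^d$, so $n=q^d$. NASBench-201 is the case $q=5$, $d=6$. Let $|v|$ count the coordinates in which $v$ differs from a fixed optimum. The *additive landscape*
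$$\ell(v)=2d^{-1/2}\big(|v|-d(1-1/q)\big)$$
has Gaussian tails by Hoeffding's lemma.

**Corollary 4.6.** *Let $G=(K_q)^d$ with $q\ge 2$ fixed and $d\to\infty$, and let $\sigma$ depend on $d$.*

*(a) If $\sigma\gg1/d$, every landscape with Gaussian tails has $n^{1-o(1)}$ observed local minima with high probability. If $\sigma\ll1/d$, the additive landscape has exactly one with high probability.*

*(b) If $\sigma\gg\sqrt{\ln d/d}$, then on every landscape with Gaussian tails, a run from a random start ends at any given architecture with probability at most $n^{-1+o(1)}$. If $\sigma\ll\sqrt{\ln d/d}$, then on the additive landscape it ends at the true optimum with probability $n^{-o(1)}$.*

**Discussion.** Theorem 4.3 says that one noisy run gains no more than the best of $s^{16/\sigma^2+o(1)}$ noise-free samples from a standard normal histogram. Averaging $r$ seeds multiplies this exponent by $r$.

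Other algorithms can break this ceiling. On an additive landscape on $\{\pm1\}^d$, correlating each coordinate with $O((1+\sigma^2)d\ln d)$ random evaluations identifies the optimum with high probability. At constant $\sigma$, hill-climbing needs $n^{1-o(1)}$ restarts there. This supports the suggestion of White et al. that more complex NAS methods are useful because they cope with noise.

Local minima and basins also respond to denoising at different rates. Starting from constant noise, removing all spurious minima takes order $d^2$ seeds even in the best case. A basin of size $n^{1-o(1)}$ is possible once the number of seeds is much larger than $d/\ln d$.

## 5 Conclusion

Under independent Gaussian noise, the basins of hill-climbing obey a Gibbs bound on every landscape. When the losses have Gaussian tails, this puts a sharp ceiling on the quality of a run, which depends on the degree and the noise but not on the size of the search space.

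The bounds describe scaling and are too loose to predict the numbers on a space as small as NASBench-201. They do not cover methods that continue past a local minimum or keep a population. Finding the ceiling for those methods, and the exact constant for first improvement, are natural next steps.

## A Details from Section 4

### A.1 The Gibbs bound

We start with an estimate for the minimum of a batch of evaluations.

**Lemma A.1.** *Suppose every $f_w$ is $(\beta,\eta/s)$-spread. Then $f_w\le\tilde f_w\le\beta(F_w+\eta/s)$. For $|W|\le s$, the function*
$$\psi_W(x)=\sum_{w\in W}\tilde f_w(x)\prod_{w'\in W\setminus\{w\}}(1-F_{w'}(x))$$
*satisfies $\psi_W\le(1+\eta)\beta$ and $\int\psi_W\le1+\eta$.*

**Proof.** The definition gives $\tilde f_w\ge f_w$ and $\tilde f_w(x-t)\ge e^{-\beta t}\tilde f_w(x)$ for $t\ge0$. Integrating over $t$,
$$\tilde f_w(x)/\beta\le\int_{-\infty}^x\tilde f_w\le F_w(x)+\eta/s.$$
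The sum $\sum_wF_w(x)\prod_{w'\ne w}(1-F_{w'}(x))$ is the probability that exactly one value lies below $x$. This gives the pointwise bound on $\psi_W$.

Replacing each $\tilde f_w$ by $f_w$ turns $\psi_W$ into the density of $\min_WY$, and lowers its integral by at most $\eta$. ∎

**Proof of Theorem 4.1.** Rescale so that $\beta=1$. Put $\lambda=2+\epsilon$ and $\eta=\epsilon/6$, and condition on $Y_v=a$. The start $u=v$ contributes at most 1. Let $S_L$ be the expected contribution of runs with exactly $L\ge1$ moves.

*Step 1: describe a run.* List its vertices backward as $w_0=v,w_1,\dots,w_L$. This path is induced, because a chord would offer a better move. Define
$$W_i=N(w_{i-1})\setminus\bigcup_{j<i-1}N[w_j],\qquad1\le i\le L.$$
These sets are disjoint. The set $W_i$ depends only on $w_0,\dots,w_{i-1}$, and its only path vertex is $w_i$.

Write $x_{i+2}=Y_{w_i}$ for $1\le i\le L$, so that $a<x_3<\dots<x_{L+2}$. Introduce auxiliary variables $x_1<x_2<a$ through the identity
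$$1=\lambda^2\int_{x_1<x_2<a}e^{-\lambda(a-x_1)}\,dx_1\,dx_2.$$

Every $w\in W_i\setminus\{w_i\}$ must satisfy $Y_w>x_i$. For $i=1$, this holds because $v$ is a local minimum. For $i\ge2$, the run moves from $w_{i-1}$ to $w_{i-2}$, so $Y_w>Y_{w_{i-2}}\ge x_i$. Set
$$H_i(x)=\prod_{w\in W_i\setminus\{w_i\}}(1-F_w(x)).$$
Use independence, and then drop the constraint $x_2<a<x_3$. This gives
$$S_L\le\lambda^2\sum_{\text{paths}}\int_{x_1<\dots<x_{L+2}}e^{-\lambda(x_{L+2}-x_1)}\prod_{i=1}^Lf_{w_i}(x_{i+2})H_i(x_i)\,dx,$$
where the sum is over induced paths of length $L$ from $v$.

*Step 2: shift the values.* We have $f_{w_i}(x_{i+2})\le e^{x_{i+2}-x_i}\tilde f_{w_i}(x_i)$, and
$$\sum_{i=1}^L(x_{i+2}-x_i)=x_{L+2}+x_{L+1}-x_2-x_1\le2(x_{L+2}-x_1).$$
The exponential factor that remains is $e^{-\epsilon(x_{L+2}-x_1)}$. Integrating out $x_{L+2}$ and $x_{L+1}$ gives
$$S_L\le\frac{\lambda^2}{\epsilon^2}\sum_{\text{paths}}\int_{x_1<\dots<x_L}e^{-\epsilon(x_L-x_1)}\prod_{i=1}^L\tilde f_{w_i}(x_i)H_i(x_i)\,dx.$$

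*Step 3: sum over paths.* With $w_0,\dots,w_{i-1}$ fixed, summing $\tilde f_{w_i}H_i$ over the possible $w_i$ gives at most $\psi_{W_i}$. By Lemma A.1, both the height and the integral of this function are at most $1+\eta$. Since $e^{-\epsilon t}$ is decreasing, for every $x'$ we have
$$\int_{x'}^\infty e^{-\epsilon(x-x')}\psi_{W_i}(x)\,dx\le(1+\eta)\int_0^1e^{-\epsilon t}\,dt\le\Big(1+\frac\epsilon6\Big)\Big(1-\frac\epsilon3\Big)\le1-\frac\epsilon6.$$
Apply this for $i=L,L-1,\dots,2$, and use $\int\psi_{W_1}\le7/6$ for $i=1$. As $\lambda\le3$,
$$1+\sum_{L\ge1}S_L\le1+\frac9{\epsilon^2}\cdot\frac76\cdot\frac6\epsilon\le\frac{64}{\epsilon^3}.\qquad∎$$

### A.2 The quality of the output

For Gaussian noise, put
$$\lambda=(2+\epsilon)\sqrt{2\ln(3s/\epsilon)},\qquad\mu=\lambda/\sigma,\qquad K=64/\epsilon^3.$$
Let $u$ be a random start and $v=\mathtt{LS}^*(u)$. Let $\bar{\mathbb E}$ denote expectation when $v$ is instead uniform and independent of the noise. Multiplying Theorem 4.1 by any $\chi(v,Y_v)\ge0$ and averaging over $v$ gives
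$$\mathbb E\big[\chi(v,Y_v)e^{-\mu(Y_u-Y_v)}\big]\le K\,\bar{\mathbb E}\chi.\tag{A.1}$$

**Proof of Corollary 4.2.** Take $\epsilon=1$.

(a) For $t>0$, choose $\chi=e^{-(\mu+t)\ell(v)-\lambda Z_v}$. By (A.1) and (3.1),
$$\mathbb Ee^{-t\ell(v)-\mu Y_u}\le2K\exp\big((\mu+t)^2/2+\lambda^2/2\big).$$
Sum over the $R$ runs, keep the term of the run with the lowest true loss, and apply Jensen's inequality:
$$t\,\mathbb E\max_j(-\ell(v_j))\le\mu\,\mathbb E\max_jY_{u_j}+\ln(2KR)+\frac{(\mu+t)^2+\lambda^2}2.$$
Let $\kappa=\sqrt{2\ln(2KR)}$ and $\nu=\sqrt{\mu^2+\lambda^2}=\mu\sqrt{1+\sigma^2}$. Since $\mathbb Ee^{\theta Y_u}\le2e^{(1+\sigma^2)\theta^2/2}$, we have $\mathbb E\max_jY_{u_j}\le\kappa\sqrt{1+\sigma^2}$. The right side is therefore at most $(\nu+\kappa)^2/2+\mu t+t^2/2$. Choosing $t=\nu+\kappa$ gives
$$\mathbb E\max_j(-\ell(v_j))\le\kappa+\mu+\nu\le\kappa+\lambda(1+2/\sigma).$$

(b) Let $z=\sqrt{2\ln2n}$. For each $u$, we have $Z_u\le z$ and $Z_v\ge-z$ except with probability at most $1/n$. In that case $Y_u-Y_v\le2(1+\sigma)z$. The exceptions contribute at most 1 to $\mathbb E|\mathcal B(v)|$, and Theorem 4.1 bounds the rest. ∎

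**Proof of Theorem 4.3(a).** Take $\epsilon=1/b$, so that $\lambda=(2+o(1))b$ and $K=e^{o(b^2)}$. Fix a small $\delta>0$.

*Step 1: the first move.* Let $w$ minimize $Y$ on $N[u]$. By regularity, (3.1) and Markov's inequality, with high probability at least $s/2$ neighbors of $u$ have true loss at most $\sqrt b$. Their smallest noise $Z$ is $-(1+o(1))b$. Hence the event $E=\{Y_w\le-(1-\delta)\sigma b\}$ has probability $1-o(1)$.

We have $w\in\mathcal B(v)$, and each $w$ arises from at most $s+1$ starts. For any event $\mathcal E$ determined by $(v,Y_v)$, Theorem 4.1 therefore gives
$$\mathbb P(E\cap\mathcal E)\le(s+1)Ke^{-(1-\delta)\lambda b}\,\bar{\mathbb E}\big[\mathbf 1_{\mathcal E}\,e^{-\mu\ell(v)-\lambda Z_v}\big].\tag{A.2}$$

*Step 2: the noise at the output.* Take $\mathcal E=\{Y_v\le-Cb\}$ and bound its indicator by $e^{-b(Y_v+Cb)}$. The right side of (A.2) is then at most $e^{O(b^2)-Cb^2}$. This tends to zero for a large enough constant $C=C(\sigma)$. Also $Y_u\le b$ with high probability. So with high probability the total observed drop is at most $\Delta=(C+1)b$.

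The current vertex is always the best one evaluated so far, so each move goes to the minimum of the unevaluated neighbors. Given the past, this minimum has density at most $2\beta$ by Lemma A.1, where $\beta=O(b)$. The probability of making $L$ moves with total drop at most $\Delta$ is thus at most $(2\beta\Delta)^L/L!$. This tends to zero for $L=\lceil b^3\rceil$.

With high probability, then, the run evaluates at most $1+s\lceil b^3\rceil$ vertices. Their noises, in order of first evaluation, are independent standard normals. A union bound gives
$$Z_v\ge-(1+\delta)b\quad\text{with probability }1-o(1).\tag{A.3}$$

*Step 3: the true loss.* Take $\mathcal E=\{\ell(v)\le-\xi b,\ Z_v\ge-(1+\delta)b\}$. For large $s$ we have $\lambda>b$ and $\xi b>\mu$, so
$$\bar{\mathbb E}\big[e^{-\lambda Z_v};Z_v\ge-(1+\delta)b\big]\le e^{(\lambda-b)(1+\delta)b+b^2/2},$$
$$\bar{\mathbb E}\big[e^{-\mu\ell(v)};\ell(v)\le-\xi b\big]\le2e^{\mu\xi b-\xi^2b^2/2}.$$
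Since $s=e^{b^2/2}$, the right side of (A.2) is at most
$$\exp\Big(b^2\big(3\delta+2\xi/\sigma-\xi^2/2+o(1)\big)\Big).$$
For $\xi>4/\sigma$ and small $\delta$, this tends to zero. ∎

**Proof of Theorem 4.3(b).** Choose $c$ with $\sigma/4<c<1/\xi$. For small $\alpha>0$, let $L$ be the largest even integer with $c^2\alpha(L+3)<1$. Fix $\alpha$ so small that
$$2c\alpha>\sigma(1-\sqrt{1-\alpha}),\qquad c\alpha(L-1)>\xi.\tag{A.4}$$
This is possible because $c\alpha L\to1/c$ as $\alpha\to0$. Put $g=c\alpha b$ and $m=\lfloor s^\alpha\rfloor$.

*The code.* Include each even-weight word of $\{0,1\}^m$ in a set $\mathcal C$ independently with probability $p=\ln m/\binom mL$. Call an even word *good* if its distance to $\mathcal C$ is exactly $L$ and it has at most $\ln^2m$ nearest codewords.

The number of codewords at distance $L$ from an even word is binomial with mean $\ln m$, and the expected number of closer ones is $o(1)$. So each even word is good with probability $1-o(1)$. By Markov's inequality, we can fix $\mathcal C$ such that $|\mathcal C|\le p2^m$ and a fraction $1-o(1)$ of even words are good.

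*The landscape.* Split the $s$ coordinates into $m$ blocks whose sizes differ by at most one. Let $\pi(v)\in\{0,1\}^m$ list the parities of the blocks, and let $\rho(v)=\operatorname{dist}(\pi(v),\mathcal C)$. All codewords are even, so $\rho$ changes by exactly one along every edge. Define
$$\ell(v)=\begin{cases}-g\,(L+1-\rho(v))&\text{if }\rho(v)<L,\\0&\text{otherwise.}\end{cases}$$

For $1\le j\le L$, the fraction of vertices with $\rho=L-j$ is at most $p\binom m{L-j}=s^{-\alpha j+o(1)}$. On these vertices $e^{\ell^2/2}=s^{c^2\alpha^2(j+1)^2}$, and
$$c^2\alpha(j+1)^2\le c^2\alpha j(L+3)<j.$$
Hence $n^{-1}\sum_{\ell(v)\ne0}e^{\ell(v)^2/2}\to0$. Since $\theta\ell\le\theta^2/2+\ell^2/2$, condition (3.1) holds for large $s$.

*The run.* If $\pi(u)$ is even, it is good with high probability. If it is odd, then with high probability $\rho(u)>L$ and $\ell$ vanishes on $N[u]$. The run then moves, with probability $s/(s+1)$, to a uniformly random neighbor. In both cases, with high probability, it reaches a vertex $u'$ with $\pi(u')$ good, having evaluated only vertices with $\rho\ge L$.

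Suppose $\rho$ has decreased at every move since $u'$, and the run is at $w$ with $\rho(w)\ge1$. Every nearest codeword of $\pi(w)$ is a nearest codeword of $\pi(u')$. So the number of neighbors with smaller $\rho$ lies between $\lfloor s/m\rfloor$ and $L\lceil s/m\rceil\ln^2m$, and is $s^{1-\alpha+o(1)}$.

None of these neighbors has been evaluated, so with high probability their smallest noise is $-(\sqrt{1-\alpha}+o(1))b$. Also with high probability, all of the $O(s)$ noises seen in these iterations are at least $-(1+o(1))b$.

Every other neighbor has true loss larger by at least $2g$. By (A.4), the best neighbor therefore has smaller $\rho$. It also improves on $w$:

- If $w=u'$, the true drop is $2g$, and (A.4) applies again.
- Otherwise the true drop is $g$, and the two noises differ by $o(b)$.

After $L$ such moves the observed loss is $-g(L+1)-\sigma(\sqrt{1-\alpha}+o(1))b$, and it can only decrease afterward. By (A.3) with small $\delta$, and (A.4), the output has true loss at most $-g(L-1)<-\xi b$ with high probability.

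*Optimality of the rate.* Suppose Theorem 4.1 held with rate $c'b/\sigma$ for some $c'<2$, even with right side $s^{O(1)}$. The proof of Corollary 4.2(a) would give $\mathbb E[-\ell(v)]\le2c'b/\sigma+O(b)$, uniformly in $\sigma$. For small $\sigma$, the nonpositive landscapes just constructed contradict this. ∎

### A.3 First improvement

**Proof of Theorem 4.4.** Take $\epsilon=1$ in (3.2), so that $\eta=1/6$ in Lemma A.1. In Steps 1 and 2 we rescale so that $\beta=1$.

Given $Y$, each move goes to a uniformly random lower neighbor. List a run backward as $w_0,\dots,w_L$. Let $k_i$ count the neighbors of $w_i$ with value below $Y_{w_i}$, and let $r_i$ count those with value at most $Y_{w_{i-1}}$. Put
$$\Pi=\prod_{i=1}^L\frac{r_i}{4(k_i+1)}.$$

*Step 1: reversal.* We claim that for every $v$,
$$\sum_u\mathbb E\big[\mathbf 1\{\text{the run from }u\text{ ends at }v\}\,\Pi\,e^{-2(Y_u-Y_v)}\mid Y_v=a\big]\le2.\tag{A.5}$$
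A given improving path is followed with probability $\prod_i1/k_i$. It therefore carries the weight $4^{-L}\prod_ir_i/(k_i(k_i+1))$. For $L\ge1$, discard the factor with $i=L$ from the product.

Write $x_{i+1}=Y_{w_i}$ for $i\ge1$, and insert $1=2\int_{x_1<a}e^{-2(a-x_1)}dx_1$. Then use
$$\prod_{i=1}^Lf_{w_i}(x_{i+1})\le e^{x_{L+1}-x_1}\prod_{i=1}^L\tilde f_{w_i}(x_i)$$
and integrate out $x_{L+1}$, which contributes at most 1. Paths of length $L$ thus contribute at most
$$2\cdot4^{-L}\,\mathbb E\sum_{\text{paths}}Q(w_0,\dots,w_L)\prod_{i=1}^Lh_{w_i}(X_{w_i}).$$
Here $h_w=\tilde f_w/f_w$, and $X$ is a copy of the table $Y$ with $X_v=-\infty$.

The weight $Q$ vanishes unless $w_1$ is the only neighbor of $v$ with value below $a$, and $a<X_{w_2}<\dots<X_{w_L}$. In that case $Q=\prod_{i=1}^{L-1}r_i/(k_i(k_i+1))$, where the original counts now read
$$r_i=|\{w\in N(w_i):X_w<\max(a,X_{w_i})\}|,\qquad k_i=|\{w\in N(w_i):X_w<X_{w_{i+1}}\}|.$$

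Given $X$ and $w_0,\dots,w_i$, the number $r_i\ge1$ is fixed, and different choices of $w_{i+1}$ give different integers $k_i\ge r_i$. Since $\sum_{k\ge r}r/(k(k+1))=1$, the weights $Q$ are the path probabilities of a killed random walk from $v$.

In $L$ steps this walk inspects at most $sL$ values, including those on its path. Each inspected value has $h_w\ge1$ and $\mathbb Eh_w\le1+1/(6s)$. Bounding the product over the path by the product over all inspected vertices shows that the expectation above is at most $e^{L/6}$. Now (A.5) follows from $1+2\sum_{L\ge1}(e^{1/6}/4)^L<2$.

*Step 2: the cost of $\Pi$.* Consider a run from a random start, with $T$ moves and total observed drop $\Delta$. At each move, $r$ is conditionally uniform on $\{1,\dots,k\}$. Since $k!\ge((k+1)/e)^k$, we have $\mathbb E\ln((k+1)/r)\le1$. Hence $\mathbb E[-\ln\Pi]\le3\,\mathbb ET$.

Now reveal values only as they are queried. If the current value is $y'$, only unevaluated neighbors can be accepted. Number them in query order. By Lemma A.1, the accepted value has density at $y<y'$ at most
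$$\sum_j\Big(F_j(y')+\frac1{6s}\Big)\prod_{i<j}(1-F_i(y'))\le\frac76.$$
Each of the $T+1$ iterations thus makes a move with drop at most $3/7$ with conditional probability at most $1/2$. There are at most $7\Delta/3$ larger moves. So $\mathbb ET\le(\mathbb ET+1)/2+7\,\mathbb E\Delta/3$, which gives $\mathbb ET\le1+5\,\mathbb E\Delta$.

*Step 3: conclusion.* Return to the original units. Multiply (A.5) by $\chi>0$, average over $v$, and apply Jensen's inequality together with Step 2:
$$\mathbb E\ln\chi(v,Y_v)-17\beta\,\mathbb E[Y_u-Y_v]\le\ln(2e^3\,\bar{\mathbb E}\chi).$$
This is the consequence of (A.1) used in the proof of Corollary 4.2(a), with $R=1$, $\mu=17\beta$ and $K=2e^3<64$. The same calculation finishes the proof. ∎

### A.4 Local minima

**Proof of Theorem 4.5(a).** Let $p_v$ be the probability that $v$ is a local minimum of $Y$, and let $g_v=\ell(v)-\min_{N[v]}\ell$. Then
$$p_v\ge\mathbb P\big(Z_v+g_v/\sigma<Z_w\text{ for all }w\in N(v)\big).$$
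Without the shift $g_v/\sigma$, this event has probability $1/(s+1)$. The likelihood ratio of the shift has second moment $e^{g_v^2/\sigma^2}$. By Cauchy–Schwarz,
$$p_v\ge(s+1)^{-2}e^{-g_v^2/\sigma^2}.\tag{A.6}$$

Let $P_i(u)$ be the sum of $p_v$ over the ball of radius $i$ around $u$. Its average over $u$ is $MV_i/n$. So some $u$ satisfies $\sum_{i<D}nP_i(u)/(MV_i)\le D$. For this $u$, we have $P_i(u)\le DMV_i/n$ for every $i<D$.

Set $v_0=u$, and let $v_{i+1}$ minimize $\ell$ on $N[v_i]$. Then $v_i$ is within distance $i$ of $u$, so $p_{v_i}\le P_i(u)$. By (A.6),
$$\ell(v_i)-\ell(v_{i+1})=g_{v_i}\ge\sigma\sqrt{\ln_+\frac n{(s+1)^2DMV_i}}.$$
Sum over $i<D$. The remaining terms of $\Gamma$ are zero. ∎

**Proof of Theorem 4.5(b).** Put $i_j=2^j-1$ and $a_j=\sqrt{\ln_+(n/(MV_{i_j}))}$. Let $J$ be the first index with $a_J=0$. If $J=0$, then $n\le M$ and a constant landscape works. Otherwise $i_{J-1}<D$, so $2^J\le2D$.

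Let $C_j$ be a maximal set with pairwise distances greater than $2i_j$. Then $C_0=A$, every vertex is within distance $2i_j$ of $C_j$, and $|C_j|\le n/V_{i_j}\le Me^{a_j^2}$.

For $j<J$, join each vertex of $C_j$ to $C_{j+1}$ by a shortest path. Let $U_j$ be the union of these paths, each without its last vertex. Then $|U_j|\le2^{j+2}Me^{a_j^2}$, and the sets $U_j$ cover $A\setminus C_J$.

Give each $v\notin C_J$ the weight $\omega(v)=2\sigma\min\{a_j:v\in U_j\}$, and give the vertices of $C_J$ weight zero. Let $\ell(v)$ be the least total weight of a path from $v$ to $C_J$. Following the chosen paths through $C_1,C_2,\dots$ shows that
$$0\le\ell\le\sum_{j<J}2^{j+2}\cdot2\sigma a_j\le16\sigma\,\Gamma(M).$$
The last step uses $\Gamma(M)\ge\sum_j2^{j-1}a_j$, which holds because the terms of $\Gamma$ are nonincreasing.

Each $v\notin C_J$ has a neighbor whose true loss is lower by $\omega(v)$, so $p_v\le e^{-\omega(v)^2/(4\sigma^2)}$. Therefore
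$$\sum_vp_v\le|C_J|+\sum_{j<J}|U_j|e^{-a_j^2}\le2^{J+2}M\le8DM.\qquad∎$$

### A.5 Cell-based search spaces

**Proof of Corollary 4.6.** Here $s=d(q-1)$ and $D=d$.

(a) A landscape with Gaussian tails has range $O(\sqrt d)$. Suppose its expected number of local minima satisfies $M\le n^{1-\delta}$ for a fixed $\delta>0$. For some $c>0$ we have $V_i\le n^{\delta/2}$ whenever $i\le cd$. Thus $\Gamma((s+1)^2DM)=\Omega(d^{3/2})$, and Theorem 4.5(a) forces $\sigma=O(1/d)$. So $\sigma\gg1/d$ implies $M=n^{1-o(1)}$.

The events that two vertices are local minima are independent when the vertices are at distance more than two. The count therefore has variance at most $(s^2+1)M$, and Chebyshev's inequality proves the first claim.

On the additive landscape, every vertex other than the optimum has a neighbor lower by $2/\sqrt d$. It is a local minimum with probability at most $e^{-1/(d\sigma^2)}$, which is $o(1/n)$ when $\sigma\ll1/d$.

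(b) The first claim is Corollary 4.2(b), whose exponent is $o(d)$ in this regime.

For the second claim, fix a large $H$. Define $z_-<z_+$ by $\Phi(z_-)=1/(Hs)$ and $\Phi(z_+)=\Phi(z_-)+H/d$. Then $z_+-z_-=O(1/\sqrt{\ln d})$, so $\sigma(z_+-z_-)<2/\sqrt d$ for large $d$.

Start at any vertex other than the optimum, and require two things:

- Every evaluated noise is at least $z_-$.
- At each visited vertex $v$ with $|v|=k\ge1$, one of its $k$ neighbors closer to the optimum has noise at most $z_+$.

Then every move approaches the optimum, and the run stops there. The closer neighbors are always unevaluated. So the requirements of an iteration at distance $k\ge1$ hold with conditional probability at least $(1-1/H)(1-e^{-kH/d})$. Including the start and the final iteration, the success probability is at least
$$(1-1/H)^{d+2}\prod_{k\ge1}(1-e^{-kH/d})\ge(1-1/H)^{d+2}\,e^{-\pi^2d/(6H)},$$
where we used $\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2/6$. Since $H$ is arbitrary, the success probability is $n^{-o(1)}$. ∎
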